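# Hierarchical Decompositions with Constant Distortion in the PIE Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PIE model of Makarychev, Makarychev and Vijayaraghavan, an arbitrary graph with no edges between its hidden clusters is overlaid with $m$ noise edges drawn from an arbitrary permutation-invariant distribution. For two clusters of equal size, they find a roughly balanced cut of cost $O(m)+n\operatorname{polylog} n$.

We allow any number of clusters of any sizes, and we do not fix an objective. From the graph alone, we compute one hierarchical decomposition in which all hidden clusters can be separated from each other *exactly*, at total cost $O(m)+n\operatorname{polylog} n$. Thus the logarithmic distortion that such decompositions have in the worst case becomes a constant. This gives constant factor approximations, relative to the noise, for Multicut, Correlation Clustering, non-uniform Sparsest Cut, partitioning with exact size constraints, Min UnCut, and Unique Games over a fixed alphabet. It also gives approximate recovery of arbitrarily many expanding clusters.

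## 1 Introduction

Many graph partitioning problems are easy on trees. Räcke's hierarchical decompositions [17, 18] exploit this fact: the graph is replaced by a tree that does not depend on the objective, and each problem is then solved on the tree. The price is a distortion of cut values, which is $\Omega(\log n)$ already for grids; see [1, 15] for recent constructions and history. In the worst case, other methods cannot give a constant factor either. This is known for Multicut and non-uniform Sparsest Cut under the Unique Games Conjecture [5], and the preprints [16] announce proofs of that conjecture and of constant factor hardness for Min UnCut.

Semi-random models offer a way around these barriers. One of the most permissive is the model with *permutation-invariant random edges* (PIE) of Makarychev, Makarychev and Vijayaraghavan [14]. Both the clusters and the noise may be arbitrary graphs, and only the alignment between the two is random. The authors of [14] solve Balanced Cut with two equal clusters, and suggest that other partitioning problems should also be tractable.

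We show that a single tree handles all the problems listed above. We first extend the model to arbitrary planted partitions. All graphs are simple and unweighted.

**Definition 1.1 (PIE model).** Let a set $V$ of $n$ vertices be partitioned arbitrarily into *clusters*. Let $G$ be a graph on $V$ with no edges between different clusters, and let $H$ be any graph on $V$ with $m$ edges. Choose a uniformly random permutation $\pi$ of $V$ that maps each cluster to itself. An adversary who sees $\pi$ may delete any edges of $\pi H$ and add up to $z$ arbitrary edges. The input $F$ is the union of the resulting graph with $G$. We put
$$M=m+(n+z)\log^{104}n .$$

A permutation-invariant random edge set $E_R$ has the same law as $\pi E_R$. Hence the definition covers every permutation-invariant distribution of noise, with $m=|E_R|$.

**Definition 1.2.** A *hierarchy* is a rooted tree whose nodes are subsets of $V$. The root is $V$, the children of a node partition it, and the leaves are singletons. The *cost* $\partial W$ of a node $W$ is the number of edges of $F$ leaving $W$. A family of nodes *separates* $u$ and $v$ if one of its members contains exactly one of them.

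**Theorem 1.3.** There is a randomized polynomial-time algorithm that, given only $F$, outputs a hierarchy with the following property, with probability $1-o(1)$. Some family $\mathcal Q$ of its nodes separates every two vertices that lie in different clusters, and
$$\sum_{Q\in\mathcal Q}\partial Q=O(M).$$

The algorithm does not output $\mathcal Q$, since in general the clusters cannot be identified. But no vertex is misplaced by $\mathcal Q$, so we can optimize over the tree and compete with the planted partition.

**Corollary 1.4.** With probability $1-o(1)$, the same hierarchy yields all of the following in polynomial time. The demands and parameters may be chosen after the hierarchy is computed.

1. *Multicut.* Given terminal pairs that the planted partition separates, a multicut of cost $O(M)$.
2. *Correlation Clustering.* Given any negative edges, $k$ of which lie inside clusters, a clustering with $O(M)+2k$ disagreements. The positive edges are those of $F$.
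3. *Sparsest Cut.* Given any demands, of which a total of $D>0$ goes between clusters, a cut of sparsity $O(M/D)$.
4. *Size constraints.* If all clusters have size at most $s$, a partition of cost $O(M)$ into parts of size at most $s$. If some union of clusters has size $s$, a cut of cost $O(M)$ with exactly $s$ vertices on one side.
5. *Recovery.* Given $t>0$, a partition that cuts at most $tn$ edges and refines the planted partition outside a set of $O(M/t)$ vertices. If each cluster has edge expansion at least $\alpha$ in $G$, the two partitions coincide outside $O(M/t+tn/\alpha)$ vertices.

The method also applies to constraint satisfaction.

**Theorem 1.5.** Fix $q\ge2$ and $\beta>0$. Let $G$ and $H$ be unique games on $n$ variables with alphabet size $q$, each with at most one constraint per pair of variables. Suppose that $G$ is satisfiable and $H$ has $m$ constraints. Partition the variables into blocks of size at least $\beta n$, and let $\pi$ be a uniformly random block-preserving permutation. Given $G\cup\pi H$, a randomized polynomial-time algorithm finds, with probability $1-o(1)$, an assignment violating $O_{q,\beta}(m+n\log^{104}n)$ constraints.

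Min UnCut is a special case with $q=2$.

**Remark.** As in [14], the benchmark is the amount of noise. We get a constant factor with respect to the planted solution when $m\ge(n+z)\log^{104}n$ and $\Omega(m)$ edges of $F$ go between clusters. Some such condition is needed, since for empty $G$ the input is an arbitrary graph. We have not optimized the exponent $104$. For Balanced Cut itself, the algorithm of [14] is deterministic and has the smaller additive term $n\log^3n$.

### 1.1 Comparison with other results

| | noise | planted partition | result |
|---|---|---|---|
| worst-case hierarchies [17, 1, 15] | arbitrary | arbitrary | one tree, at least logarithmic distortion |
| semi-random model [13] | independent edges of equal probability | depends on the problem | constant factor for Multicut and Min UnCut; bicriteria constant factor for balanced problems |
| PIE model [14] | permutation-invariant | two equal clusters | bicriteria constant factor for Balanced Cut |
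| this paper | permutation-invariant | arbitrary | one tree, constant distortion relative to $M$ |

In [13] the graphs inside the clusters may depend on the noise, so that model is not contained in ours. Cohen-Addad, d'Orsi and Mousavifar [6] gave an almost linear time algorithm for Balanced Cut in it. Kolla, Makarychev and Makarychev [10] studied Unique Games with independent noise.

### 1.2 Techniques

The proof has three parts.

First, noise cannot hold small pieces together. Define the *traffic* at a vertex as the smaller of its degrees in $G$ and in the noise. We show that in pieces containing at most a $\gamma$ fraction of a cluster, the total traffic decays polynomially in $\gamma$. The noise itself need not be quasirandom. However, the two-step paths made of one edge of $G$ and one noise edge are quasirandom.

Second, we choose cuts that do little harm to the clusters. The graph between the clusters is arbitrary, so we do not try to approximate the sparsest cut of a piece. Instead we put *prices* on its vertices. The prices are high enough to pay for some cut. They are also low on every cluster that does not yet dominate the piece. We then take a cut that cannot be improved by moving vertices at these prices. Inside a cluster, such a cut is paid for by the traffic and the price of the part that is split off.

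Third, we sum over scales. The tree may have depth $\log^3 n$, but all cuts made while a fragment of a cluster loses half of its size can be charged together. The decay of traffic makes these charges a geometric series.

**Technical Comparison.** Our carving procedure adapts tools from earlier work. Crude SDPs, their local optimality, and the removal of long edges and heavy vertices come from [10, 13]. The removal of damaged vertices comes from [14], as does the insight that $G$ and the noise cannot both be short in a spread-out embedding. The ball carving is that of [4]. We improve cuts by flows as in [11, 2], and we trim inherited boundary in the spirit of [3, 19]. Grothendieck's inequality was used for community detection in [9]. The new ingredients are the structural theorem for arbitrary partitions, which replaces the encoding argument of [14], the choice of prices, and the charging argument.

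## 2 Preliminaries

Logarithms are binary, and $n$ is sufficiently large. Let $e(A,B)$ be the number of edges of $F$ between disjoint sets $A$ and $B$. For $A\subseteq W$, the *inner* and *outer boundaries* of $A$ are
$$\delta_W(A)=e(A,W\setminus A),\qquad o_W(A)=e(A,V\setminus W).$$
Thus $\partial W=o_W(W)$.

The edges of $G$ are *signal* edges, and the other edges of $F$ are *noise* edges. For a subgraph $F'$, let $g_u(F')$ and $h_u(F')$ be the signal and noise degrees of $u$, and let $h_A(F')=\sum_{u\in A}h_u(F')$. In this notation we write $W$ for $F[W]$. The *traffic* and the *core* of a cluster $C$ in $F'$ are
$$\nu(C,F')=\sum_{u\in C\cap V(F')}\min\{g_u(F'),h_u(F')\},\qquad K(C,F')=\{u\in C\cap V(F'):g_u(F')\ge h_u(F')\}.$$
The *extended core* is $K^+(C,W)=\{u\in C\cap W:7g_u(W)\ge h_u(W)\}$.

An edge leaving a subset of $C$ is either a noise edge at a vertex of the subset, or a signal edge at a vertex of $C$ outside it. Hence at most $\nu(C,F')$ edges of $F'$ leave $K(C,F')$. In particular, for $K=K(C,W)$ and $K^+=K^+(C,W)$,
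$$\delta_W(K)\le\nu(C,W),\qquad h_K(W)\le\nu(C,W),\qquad \delta_W(K^+)\le7\nu(C,W).\tag{1}$$
Similarly, $\delta_W(C\cap W)\le h_{C\cap W}(W)$.

An *$\ell_2^2$ metric* is a pseudometric of the form $\rho(u,v)=\|x_u-x_v\|^2$. We use the following standard facts.

* **Gaussian kernels.** If $\rho$ is an $\ell_2^2$ metric and $\lambda\ge1$, then $\lambda^{-\rho(u,v)}$ is the Gram matrix of a set of unit vectors.
* **Grothendieck's inequality.** Let $\|X\|_{\infty\to1}$ be the maximum of $f^TXf'$ over vectors with entries in $[-1,1]$. If all $p_v,p'_y$ have norm at most 1, then $\sum X_{vy}\langle p_v,p'_y\rangle\le2\|X\|_{\infty\to1}$.
* **Contraction principle** [12]. For independent uniform signs $\varepsilon_u$, 1-Lipschitz functions $\chi_u$, and any bounded set of vectors $t$, we have $\mathbb E\sup_t\sum\varepsilon_u\chi_u(t_u)\le\mathbb E\sup_t\sum\varepsilon_ut_u$.
* **Multicut on trees** [8]. On a tree with edge costs, one can find in polynomial time a multicut of cost at most twice the fractional optimum.

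## 3 Algorithm

> **Main Algorithm.** Start with the root $V$. While some leaf $W$ has at least two vertices, compute $S=\mathrm{Split}(W)$ and make $S$ and $W\setminus S$ the children of $W$.

Split (Section 3.4) uses vertex prices (Section 3.3), which are computed from runs of a randomized procedure Carve (Section 3.2). These runs only suggest cuts and do not modify $F$.

### 3.1 Structural Property — Definition

The analysis uses one property of the input. A *view* is a subgraph $F'$ of $F$ together with an $\ell_2^2$ metric on $V(F')$ in which every edge of $F'$ has length at most 1.

**Definition 3.1.** A set $\mathcal A$ of pairs $(C,F')$, each consisting of a cluster and a view, is *$\gamma$-light* if:

* (a) each vertex lies in at most $\log^6n$ distinct views of $\mathcal A$;
* (b) views paired with the same cluster are vertex-disjoint;
* (c) for $(C,F')\in\mathcal A$, every $u\in C\cap V(F')$ has at most $\gamma|C|$ vertices of $C\cap V(F')$ within distance 22.

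The traffic and the *loss* of $\mathcal A$ are
$$\nu(\mathcal A)=\sum_{(C,F')\in\mathcal A}\nu(C,F'),\qquad \ell(\mathcal A)=\sum_{(C,F')\in\mathcal A}\ \sum_{u\in C\cap V(F')}\big(g_u(F)-g_u(F')\big).$$

**Structural Property.** The graph $F$ has $O(M)$ noise edges, and for all $\gamma>0$, every $\gamma$-light set $\mathcal A$ satisfies
$$\nu(\mathcal A)\le O\big(\gamma^{1/11}+\log^{-12}n\big)\,\big(M+\ell(\mathcal A)\big).$$

By (b), we also always have $\nu(\mathcal A)=O(M)$. Theorem 1.3 follows from the next two theorems, which we prove in Sections 4 and 5.

**Theorem 3.2.** If $F$ has the Structural Property, then the hierarchy satisfies the conclusion of Theorem 1.3 with probability $1-o(1)$ over the algorithm's random choices.

**Theorem 3.3 (Structural Theorem).** With probability $1-o(1)$ over $\pi$, every graph $F$ that the adversary can produce has the Structural Property.

### 3.2 Carving

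> **Carve$(W,s)$**, for $1\le s\le0.9|W|$. Let $F_0=F[W]$. For $j=0,1,\dots$, while $F_j$ has a vertex, turn $F_j$ into $F_{j+1}$ as follows.
>
> 1. Find unit vectors $x_u$, $u\in V(F_j)$, minimizing $\sum_{uv\in E(F_j)}\rho_j(u,v)$, where $\rho_j(u,v)=\frac12\|x_u-x_v\|^2$. The constraints are $\rho_j\le1$, the triangle inequalities, and $\sum_v(1-\rho_j(u,v))\le s$ for every $u$.
> 2. Call $u$ *heavy* if at least $2^{-j}s$ vertices are within distance $0.01$ of it. Choose as *centers* a maximal set of heavy vertices at pairwise distances above $0.02$. Pick $r\in[0.02,0.03]$ uniformly. For each center in random order, remove the remaining vertices within distance $r$ of it as one *piece*.
> 3. Delete the remaining edges longer than $1/2200$.
> 4. While some vertex has less than a quarter of its degree in $F[W]$, remove it as a singleton piece.

The run *severs* an edge if it deletes the edge in Step 3, or if the edge is still present when one endpoint is removed without the other. Every edge between different pieces is severed.

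**Lemma 3.4.**

I. There are $O(\log n)$ rounds. The pieces partition $W$ and have size at most $0.95|W|$. The graph $F_{j+1}$ with the metric $2200\rho_j$ is a view in which every ball of radius 22 has fewer than $2^{-j}s$ vertices.

II. Suppose that $|K^+(C,W)|\le s$. With probability at least $1/2$ the run is *good for $C$*, in the following sense. For every $A\subseteq C\cap W$, the number of severed edges meeting $A$ is
$$O\Big(\sum_j(j+1)^3\nu(C,F_j)+\delta_W(A)+h_A(W)\Big).$$

*Proof.* I. By the last SDP constraint, a ball of radius $0.04$ has at most $s/0.96<0.95|W|$ vertices. Step 2 removes all heavy vertices, and all vertices are heavy once $2^j\ge s$. The claims follow.

II. Let $K_j=K(C,F_j)$ and $\nu_j=\nu(C,F_j)$. By Step 4, a vertex of $K_j$ has signal degree at least one eighth of its degree in $F[W]$. So $K_j\subseteq K^+(C,W)$ and $|K_j|\le s$.

Replace the vectors of $K_j$ by one new unit vector orthogonal to all the others. The solution stays feasible, and edges that do not meet $K_j$ keep their lengths. By optimality, the edges meeting $K_j$ have total $\rho_j$-length at most $\nu_j$.

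The balls of radius $0.01$ around the centers are disjoint. So only $O(2^j)$ centers lie within distance $0.03$ of an edge $uv$. For the $k$-th closest of them to sever $uv$, it must precede the closer ones, and $r$ must fall in an interval of length at most $\rho_j(u,v)$. This has probability at most $100\rho_j(u,v)/k$. Hence, given the past, Steps 2 and 3 sever $O((j+1)\nu_j)$ edges meeting $K_j$ in expectation.

Apply Markov's inequality with failure probability $1/(4(j+1)^2)$. With probability at least $1/2$, the number of these edges is $O((j+1)^3\nu_j)$ in every round. Since this number and $\nu_j$ are integers, it is enough to solve the SDP to additive error $1/n$.

Now let $\xi$ be the number of severed edges meeting $A$. At most $\delta_W(A)$ of them leave $A$. Two kinds of edges inside $A$ remain to be counted.

* *Edges severed in Step 2 or 3 that do not meet the current core.* When $u$ is first outside the core, it has at most $2h_u(W)$ edges left. So there are at most $2h_A(W)$ such edges.
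* *Edges severed in Step 4.* If $u\in A$ is removed in this step, all its edges in $F[W]$ end up severed, and at most a quarter of them are severed by its removal. The degrees of these vertices in $F[W]$ sum to at most $2\xi$. So there are at most $\xi/2$ such edges.

Adding the bounds and solving for $\xi$ proves the lemma. ∎

### 3.3 Prices

Let $|W|\ge2$. For each $s\ge1$ of the form $0.9|W|2^{-k}$, $k=0,1,\dots$, run Carve$(W,s)$ independently $\lceil4\log n\rceil$ times. The runs are made the first time that $W$ is examined, and are then stored.

Define the *excess* of $X\subseteq W$ by
$$\operatorname{ex}(X)=o_W(X)-\partial W\cdot|X|/|W| .$$
The *candidates* of $W$ are:

* for each piece of each run, a nonempty subset $A$ of the piece minimizing $\delta_W(A)/|A|$;
* a set $X$ minimizing $\delta_W(X)/\operatorname{ex}(X)$ among the sets of positive excess, if there is one.

Each ratio is a cut function divided by an additive function, so it can be minimized by parametric minimum cut computations.

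For $\psi>0$, define the price of a set $A\subseteq W$ by
$$\mu(A)=\phi|A|+\theta\,o_W(A),\qquad \phi=\frac{\psi}{|W|},\qquad\theta=\min\Big\{\frac1{500},\frac{\psi}{\partial W}\Big\},$$
where $\psi/0=\infty$. Let $\psi(W)$ be the least $\psi\ge1/10$ for which some candidate $A$ satisfies
$$\delta_W(A)\le\min\{\mu(A),\mu(W\setminus A)\}.\tag{2}$$
We call $(A,W\setminus A)$ the *witness* of $W$. We write $\mu_W,\phi_W,\theta_W$ for the values at $\psi=\psi(W)$. Note that $\psi(W)\le n^3$ and $\psi(W)\le\mu_W(W)\le2\psi(W)$.

The algorithm examines $O(n^2)$ sets (Lemma 3.7). By Lemma 3.4, the following holds with probability $1-O(1/n)$, and we assume it from now on. For every examined $W$, every cluster $C$, and every tried value $s\ge|K^+(C,W)|$, some run is good for $C$.

For each node $W$ and each cluster $C$ meeting $W$, we define a quantity $Y(C,W)\ge\nu(C,W)$.

* If $|K^+(C,W)|>0.9|W|$, let $Y(C,W)=\nu(C,W)$.
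* Otherwise, take the least tried $s\ge|K^+(C,W)|$, and note that $s\le2|C\cap W|$. Fix a run with this $s$ that is good for $C$, and let $Y(C,W)=\sum_j(j+1)^3\nu(C,F_j)$.

**Definition 3.5.** A cluster $C$ *dominates* $W$ if $K^+=K^+(C,W)$ satisfies
$$|K^+|>0.9|W|\qquad\text{and}\qquad o_W(W\setminus K^+)\le0.2\,\partial W+3500\,\nu(C,W).$$

At most one cluster dominates a set. A singleton is dominated by its own cluster.

**Lemma 3.6.** Suppose that $\psi(W)>1/10$, and that $C$ meets but does not dominate $W$. Then for every $A\subseteq C\cap W$,
$$\mu_W(A)=O\big(Y(C,W)+\delta_W(A)+h_A(W)\big).$$

*Proof.* We first show that
$$\theta_W\operatorname{ex}(X)\le\delta_W(X)\quad\text{for all }X\subseteq W.\tag{3}$$
If not, then the last candidate $X$ has $\delta_W(X)\le\theta\operatorname{ex}(X)$ for some $\psi$ slightly below $\psi(W)$. We have $\operatorname{ex}(X)\le o_W(X)$ and
$$\operatorname{ex}(X)=-\operatorname{ex}(W\setminus X)\le\partial W\,|W\setminus X|/|W| .$$
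So $X$ satisfies (2) for this $\psi$, contradicting the minimality of $\psi(W)$.

*Case 1: $|K^+|>0.9|W|$.* Let $I=W\setminus K^+$. Since $C$ does not dominate $W$, (1) gives $\operatorname{ex}(I)>0.1\,\partial W+500\,\delta_W(I)$. By (3), $\theta_W<1/500$, so $\theta_W=\psi(W)/\partial W$. Using (3) again, $\psi(W)\le10\delta_W(I)\le70\nu(C,W)$. The claim follows because $\mu_W(A)\le2\psi(W)$.

*Case 2: $|K^+|\le0.9|W|$.* A subset $X$ of a piece has $|X|\le19|W\setminus X|$. Hence $\phi_W|X|\le20\delta_W(X)$, since otherwise the candidate of that piece would satisfy (2) for a smaller $\psi$.

Apply this to the intersections of $A$ with the pieces of the fixed run. If that run severs $\xi$ edges meeting $A$, then $\phi_W|A|\le20(\delta_W(A)+2\xi)$. By (3), $\mu_W(A)\le2\phi_W|A|+\delta_W(A)$. Lemma 3.4 bounds $\xi$ and finishes the proof. ∎

### 3.4 Splitting

A witness may be very unbalanced. We accumulate witnesses in order to keep the tree shallow, which we need for condition (a) of Definition 3.1.

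> **Split$(W)$.** Let $\mu=\mu_W$ and $S=\varnothing$. While $\mu(S)\le\mu(W)/10$ and $\psi(W\setminus S)\le2\psi(W)$:
>
> 1. Let $A$ be the side of the witness of $W\setminus S$ with the smaller value of $\mu$, and let $S'=S\cup A$.
> 2. By a minimum cut computation, replace $S$ with a set $X\subseteq W$ minimizing $\delta_W(X)+6\mu(X\triangle S')$.
>
> Return $S$.

**Lemma 3.7.** Split stops after $O(n)$ iterations with $\varnothing\ne S\ne W$ and $\delta_W(S)\le6\psi(W)$. For each child $P$ of $W$ and each $A\subseteq P$,
$$e(A,W\setminus P)\le e(A,P\setminus A)+6\mu_W(A).\tag{4}$$

In particular, no edge is cut at $W$ if $\psi(W)=1/10$.

*Proof.* Let $\psi=\psi(W)$ and $\Phi(X)=\delta_W(X)-3\mu(X)$. Consider one iteration, and let $W'=W\setminus S$. Since $\mu(S)\le\psi/5$, we have $|W'|\ge0.8|W|$. So $|W'|\ge2$ and $\phi_{W'}\le2.5\phi_W$.

We also have $\theta_{W'}\le2.5\theta_W$. This is trivial if $\theta_W=1/500$. Otherwise $o_W(S)\le\partial W/5$, and so $\partial W'\ge0.8\,\partial W$. Therefore
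$$\delta_{W'}(A)\le\mu_{W'}(A)\le2.5\mu(A)+e(A,S).$$
Since $\delta_W(S')=\delta_W(S)-e(A,S)+\delta_{W'}(A)$, we get $\Phi(S')\le\Phi(S)-\mu(A)/2$.

The minimizer $X$ satisfies $\delta_W(X)+6\mu(X\triangle S')\le\delta_W(S')$, so $\Phi(X)\le\Phi(S')$. Thus $\Phi$ starts at 0 and drops by at least $\psi/(2|W|)$ in each iteration. It is never below $-6\psi$, which bounds the number of iterations. There is at least one iteration, so at the end $\Phi(S)<0$. Hence $S\neq\varnothing$ and $\delta_W(S)\le6\psi$.

In each iteration, $\mu(S')\le0.55\mu(W)$ and $\mu(X\triangle S')\le\delta_W(S')/6\le\mu(S')/2$. So we always have
$$\mu(S)\le0.825\,\mu(W),\tag{5}$$
and in particular $S\ne W$.

Finally, $S$ is the minimizer from the last iteration. The triangle inequality for $\mu(\cdot\triangle\cdot)$ gives $\delta_W(S)\le\delta_W(X)+6\mu(X\triangle S)$ for all $X\subseteq W$. Taking $X=S\triangle A$ gives (4). ∎

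**Lemma 3.8.** The hierarchy has depth $O(\log^3n)$.

*Proof.* Call a child $P$ of $W$ *small* if $\mu_W(W\setminus P)\ge\psi(W)/10$. By (5) and the stopping rule, a child that is not small has $\psi(P)>2\psi(W)$.

Break a root-to-leaf path at every small child. This gives stretches $W_0\supset\dots\supset W\supset P$ in which $\psi$ more than doubles at each step except possibly the last. A stretch has length $O(\log n)$. The splits along it cut at most $12\psi$ edges in total, where $\psi=\psi(W)$.

Since $P$ is small, either $|W\setminus P|\ge|W|/20$, or $x=o_W(W\setminus P)$ satisfies $\theta_Wx\ge\psi/20$. In the second case, $x\ge25\psi$ and $x\ge\partial W/20$. Then
$$\partial P\le\partial W_0+12\psi-x\le\partial W_0-x/2,\qquad \partial P\le\partial W+6\psi-x\le20x .$$
So $\partial W_0\ge1$ and $\partial P\le\frac{40}{41}\partial W_0$.

Hence there are $O(\log n)$ stretches of the first kind, and at most $O(\log n)$ consecutive stretches of the second kind. ∎

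## 4 Bounding the Cost of the Planted Partition

### 4.1 The Separating Family

Label each node with the cluster that dominates it. A node that is not dominated inherits the label of its parent, where the parent of the root is considered to have the label $\bot$. A *switch* is a node whose label differs from its parent's. A switch $Q$ is dominated by its label, which we denote by $C_Q$.

Let $\mathcal Q$ be the set of switches. The leaf $\{u\}$ is labeled with the cluster of $u$, and hence so is the lowest switch containing $u$. Therefore $\mathcal Q$ separates every two vertices from different clusters. Put
$$\tau=\sum_{Q\in\mathcal Q}\partial Q,\qquad R=M+\tau .$$
We must show that $R=O(M)$.

Let $C$ be a cluster that meets a node $W$. The pair $(C,W)$ is *active* if the label of $W$ is not $C$. Its *scale* is the integer $i\in[0,\log n]$ with
$$2^{-i-1}|C|<|C\cap W|\le2^{-i}|C| .$$
If $Q'\subset Q$ are switches with $C_{Q'}\ne C_Q$, then
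$$|C_Q\cap Q'|<0.1|Q'|<|C_Q\cap Q|/9.\tag{6}$$

Fix $C$ and $i$. At most one child of a node has the same scale as the node. So the nodes of scale $i$ form downward paths whose top nodes are disjoint sets. By (6), such a path cannot contain a switch to $C$ followed by a switch away from $C$. Its active nodes are therefore consecutive. We call them a *segment* of $C$.

An *$i$-family* is a set of pairs $(C,W)$ of scale $i$ such that:

* each pair is active or has the form $(C_Q,Q)$ for a switch $Q$;
* nodes paired with the same cluster are disjoint.

Choosing one node from each segment of scale $i$ gives an $i$-family. By (6), the pairs $(C_Q,Q)$ of scale $i$ also form an $i$-family.

Let $(C,W)$ belong to an $i$-family. Every $u\in C\cap W$ lies in a switch $Q\subseteq W$, and $o_W(u)\le o_Q(u)$. Summing over the family gives
$$\sum o_W(C\cap W)\le\tau.\tag{7}$$

### 4.2 Decay of Traffic

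**Lemma 4.1.** Let $\zeta_i=2^{-i/22}+\log^{-2}n$. Every $i$-family satisfies $\sum Y(C,W)=O(\zeta_i\sqrt{MR})$.

*Proof.* Denote the sum by $Y$. Let $\mathcal A_0$ consist of the pairs $(C,F[W])$ of the family, with the zero metric. For $j\ge1$, let $\mathcal A_j$ consist of the pairs $(C,F_j)$ from the fixed runs, with the metrics $2200\rho_{j-1}$. Then $Y=\sum_j(j+1)^3\nu(\mathcal A_j)$.

Each $\mathcal A_j$ is $2^{2-i-j}$-light. Condition (a) holds because a vertex lies in $O(\log^3n)$ nodes, and each node has $O(\log^2n)$ runs. Condition (b) is inherited from the family. Condition (c) follows from $|C\cap W|\le2^{-i}|C|$, the bound $s\le2|C\cap W|$, and Lemma 3.4(I).

A signal edge counted in $\ell(\mathcal A_j)$ either leaves $W$ or has been severed. By (7) and Lemma 3.4(II) with $A=C\cap W$, we have $\ell(\mathcal A_j)=O(R+Y)$. Take the geometric mean of the bound in the Structural Property and the bound $\nu(\mathcal A_j)=O(M)$:
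$$\nu(\mathcal A_j)=O\big(2^{-(i+j)/22}+\log^{-6}n\big)\sqrt{M(R+Y)} .$$
Summing over the $O(\log n)$ rounds gives $Y=O(\zeta_i\sqrt{M(R+Y)})$. Since $M\le R$, this first implies $Y=O(R)$, and then the lemma. ∎

### 4.3 Edges Cut Inside Clusters

An edge is *cut at* $W$ if its endpoints lie in different children of $W$. Let $N$ be the number of pairs $(u,e)$ such that the edge $e$ contains $u$ and is cut at a node whose label is not the cluster of $u$.

**Lemma 4.2.** $N=O(M^{1/4}R^{3/4})$.

*Proof.* Noise edges contribute $O(M)$ to $N$. Every signal edge that contributes is cut at a node of a segment of its own cluster. Consider such a segment $W_1\supset\dots\supset W_r$ of a cluster $C$, and let
$$K=K(C,W_1),\qquad Y=\max_kY(C,W_k),\qquad b=h_{C\cap W_1}(W_1)+o_{W_1}(C\cap W_1).$$

First consider signal edges with an endpoint $u\notin K$. Each of them lies inside the highest node $W\ni u$ with $g_u(W)<h_u(W)$. For a given $u$, there are at most $h_u(F)$ such edges over all segments. So these edges contribute $O(M)$ in total. It remains to count the edges inside $K$.

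Let $P_k$ be the child of $W_k$ other than $W_{k+1}$, with $P_r$ either child of $W_r$. Put $A_k=K\cap P_k$ and $K_k=K\cap W_k$. Write $\mu_k,\phi_k,\theta_k$ for the prices at $W_k$. Below we omit the indices with $\psi(W_k)=1/10$, since nothing is cut there.

The sets $P_k$ are disjoint. By (4) and (1), the number of edges inside $K$ that are cut along the segment is at most
$$\sum_k\big(e(A_k,P_k\setminus A_k)+6\mu_k(A_k)\big)\le\delta_{W_1}(K)+6\sum_k\mu_k(A_k)\le Y+6\sum_k\mu_k(A_k).\tag{8}$$

By (1), both $\delta_{W_k}(K_k)$ and $h_{K_k}(W_k)$ are at most $Y$. Apply Lemma 3.6 to $K_k$ and to $C\cap W_k$, and use $|K|\le2|C\cap W_k|$:
$$\mu_k(K_k)=O(Y),\qquad \phi_k|K|=O(Y+b).\tag{9}$$

We need an elementary inequality. Let $a_k,c_k\ge0$, and suppose that $c_k^2\sum_{l\ge k}a_l\le X$ for all $k$. Then
$$\sum_kc_ka_k\le2\Big(X\sum_ka_k\Big)^{1/2}.\tag{10}$$
Indeed, with $t_k=\sum_{l\ge k}a_l$ we have $a_k\le2\sqrt{t_k}\,(\sqrt{t_k}-\sqrt{t_{k+1}})$, and the sum telescopes.

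Now write
$$\mu_k(A_k)=\phi_k|A_k|+\theta_k\,o_{W_1}(A_k)+\theta_k\,e(A_k,W_1\setminus W_k),$$
and bound the three terms in turn.

* By (9), $\phi_k^2|K_k|=O(Y(Y+b)/|K|)$. So (10) gives $\sum_k\phi_k|A_k|=O(\sqrt{Y(Y+b)})$.
* By (9), $\theta_k^2\,o_{W_1}(K_k)\le\mu_k(K_k)=O(Y)$. So (10) gives $\sum_k\theta_ko_{W_1}(A_k)=O(\sqrt{Yb})$.
* The quantity $e(A_k,W_1\setminus W_k)$ counts pairs $(u,e)$ with $u\in A_k$ and $e$ cut earlier in this segment. These pairs are counted by $N$, and each occurs at most once over all $k$ and all segments. So the third terms sum to at most $N/500$ in total.

Each edge counted in (8) contributes 2 to $N$. Therefore
$$N\le O(M)+\tfrac{12}{500}N+O\Big(\sum_{\text{segments}}\big(Y+\sqrt{Yb}\big)\Big).$$

Over the segments of scale $i$, we have $\sum b=O(R)$ by (7), and $\sum Y=O(\zeta_i\sqrt{MR})$ by Lemma 4.1. By Cauchy–Schwarz, these segments contribute $O(\sqrt{\zeta_i}\,M^{1/4}R^{3/4})$. Finally, $\sum_{i\le\log n}\sqrt{\zeta_i}=O(1)$. ∎

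### 4.4 Proof of Theorem 3.2

Write $\tau=\tau_{\rm in}+\tau_{\rm out}$, where
$$\tau_{\rm in}=\sum_{Q\in\mathcal Q}o_Q(Q\cap C_Q),\qquad\tau_{\rm out}=\sum_{Q\in\mathcal Q}o_Q(Q\setminus C_Q).$$
By Definition 3.5 and Lemma 4.1,
$$\tau_{\rm out}\le0.2\,\tau+3500\sum_Q\nu(C_Q,Q)\le0.2\,\tau+O(\sqrt{MR}).$$

To bound $\tau_{\rm in}$, take a switch $Q\ne V$ and a vertex $u\in Q\cap C_Q$. Starting from the parent of $Q$, take the maximal sequence of consecutive ancestors whose labels are not $C_Q$. Let $Q'$ be its top node.

Either $Q'$ is the root and $o_{Q'}(u)=0$, or $Q'$ is a switch and $o_{Q'}(u)$ is counted in $\tau_{\rm out}$. The difference $o_Q(u)-o_{Q'}(u)$ counts the edges at $u$ that are cut along the sequence, and these are counted in $N$. For a fixed $u$, different switches $Q$ give disjoint sequences. Hence $\tau_{\rm in}\le\tau_{\rm out}+N$.

By Lemma 4.2, we get $\tau\le0.4\,\tau+O(M^{1/4}R^{3/4})$. So $R=O(M^{1/4}R^{3/4})$, which means that $R=O(M)$. ∎

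## 5 Structural Property — Proof

### 5.1 Wedges Are Quasirandom

**Lemma 5.1.** Let $V$ be partitioned into blocks, and let $\sigma$ be a uniformly random block-preserving permutation. For $u\in V$, let $A_u$ and $B_u$ be subsets of a finite set $\Omega$, and let $b=\sum_u|B_u|$. Let $a(u,x)$ be the $\Omega\times\Omega$ matrix equal to $1/(|A_u|+|B_x|)$ on $A_u\times B_x$ and to 0 elsewhere. Then $D(\sigma)=\sum_ua(u,\sigma u)$ satisfies
$$\mathbb E\,\|D(\sigma)-\mathbb ED\|_{\infty\to1}\le16\sqrt{|\Omega|\,b}.$$

*Proof.* Identify each block with a cyclic group. Let $\iota(u)=r-u$, where $r$ is a uniformly random element of the block of $u$, chosen once for each block. Then $\iota$ is an involution, and $\iota(u)$ is uniform in the block. So $\mathbb E_\iota D(\sigma\iota)=\mathbb ED$ for every $\sigma$. By Jensen's inequality, it suffices to bound $\mathbb E\|D(\sigma)-D(\sigma\iota)\|_{\infty\to1}$ for a fixed $\iota$.

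This difference is a sum, over the transpositions $(u\,u')$ of $\iota$, of the terms
$$a(u,\sigma u)+a(u',\sigma u')-a(u,\sigma u')-a(u',\sigma u).$$
Composing $\sigma$ with one of these transpositions preserves its law, negates the corresponding term, and fixes the other terms. So we may multiply the terms by independent uniform signs. By the triangle inequality, it is then enough to prove
$$\mathbb E_\varepsilon\Big\|\sum_{u\in I}\varepsilon_ua(u,x_u)\Big\|_{\infty\to1}\le4\sqrt{|\Omega|b}\tag{11}$$
for every $I\subseteq V$ and all distinct $x_u$. We may drop the terms in which $A_u$ or $B_{x_u}$ is empty.

Let $w_u=|A_u||B_{x_u}|/(|A_u|+|B_{x_u}|)$. Then $w_u\le\min\{|A_u|,|B_{x_u}|\}$, and so $\sum w_u\le b$. For $f,f'\in[-1,1]^\Omega$, let $\alpha_u$ be the average of $f$ over $A_u$, and let $\alpha'_u$ be the average of $f'$ over $B_{x_u}$. Then
$$f^Ta(u,x_u)f'=w_u\alpha_u\alpha_u'=\chi_u(w_u\alpha_u+w_u\alpha'_u)-\chi_u(w_u\alpha_u-w_u\alpha'_u),$$
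where $\chi_u(t)=t^2/(4w_u)$ is 1-Lipschitz on $[-2w_u,2w_u]$. By the contraction principle, the left side of (11) is at most
$$2\,\mathbb E\sup_f\sum\varepsilon_uw_u\alpha_u+2\,\mathbb E\sup_{f'}\sum\varepsilon_uw_u\alpha_u' .$$
Since $w_u/|A_u|\le1$, the first expectation equals
$$\sum_{v\in\Omega}\mathbb E\Big|\sum_{u:\,v\in A_u}\frac{\varepsilon_uw_u}{|A_u|}\Big|\le\sum_{v\in\Omega}\Big(\sum_{u:\,v\in A_u}\frac{w_u}{|A_u|}\Big)^{1/2}\le\sqrt{|\Omega|b}.$$
The second is bounded in the same way. ∎

Let $g_u$ and $d_u$ be the degrees of $u$ in $G$ and in $\pi H$. Let $\bar d_C$ be the average $H$-degree in $C$, so that $\sum_C\bar d_C|C|=2m$.

A *wedge* is a triple $(v,u,y)$ with $uv\in G$ and $uy\in\pi H$. Its *center* is $u$ and its *weight* is $1/(g_u+d_u)$. For $U\subseteq V$, put
$$\omega_U(v)=\sum_{u\in U\cap N_G(v)}1/g_u .$$
A *kernel* is a nonnegative function $\kappa(v,y)=\langle p_v,p'_y\rangle$ with $\|p_v\|\le1$ and $\|p'_y\|\le\log^3n$.

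**Corollary 5.2.** Fix $U\subseteq V$. With probability $1-O(1/\log n)$, every kernel satisfies
$$\sum_{\text{wedges }(v,u,y),\ u\in U}\frac{\kappa(v,y)}{g_u+d_u}\ \le\ \sum_C\bar d_C\max_y\sum_{v\in C}\omega_U(v)\kappa(v,y)+\Delta,\tag{12}$$
where $\Delta=O(\sqrt{nm}\log^4n)$.

*Proof.* Apply Lemma 5.1 with the clusters as blocks and $\sigma=\pi^{-1}$. Take $B_x=N_H(x)$, and take $A_u=N_G(u)$ for $u\in U$ and $A_u=\varnothing$ otherwise. The left side of (12) equals $\sum_{v,y}D(\sigma)_{vy}\kappa(v,\pi y)$.

By Markov's inequality, $\|D(\sigma)-\mathbb ED\|_{\infty\to1}\le\sqrt{nm}\log n$ with the stated probability. By Grothendieck's inequality, replacing $D(\sigma)$ with $\mathbb ED$ then changes the sum by at most $\Delta$, for all kernels at once. After the replacement, the sum is
$$\sum_C\frac1{|C|}\sum_{x\in C}\sum_{y\in B_x}\ \sum_{u\in C}\sum_{v\in A_u}\frac{\kappa(v,\pi y)}{|A_u|+|B_x|}.$$
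Drop $|B_x|$ from the denominator, and bound the two inner sums by their maximum over $y$. ∎

### 5.2 Proof of the Structural Theorem

There are at most $m+z\le M$ noise edges. For each power of two $\lambda\in[2,\log^{12}n]$, let
$$U^+=\bigcup_C\{u\in C:g_u>\lambda^4\bar d_C\},\qquad U^-=V\setminus U^+ .$$
These $O(\log\log n)$ sets do not depend on $\pi$. So (12) holds for all of them with probability $1-o(1)$. Assume that it does.

Let $\mathcal A$ be $\gamma$-light, with loss $\ell$. If $\gamma>2^{-11}$, the bound $\nu(\mathcal A)=O(M)$ suffices. Otherwise, let $\lambda$ be the largest power of two not exceeding $\min\{\gamma^{-1/11},\log^{12}n\}$. We show that $\nu(\mathcal A)=O((M+\ell)/\lambda)$.

**From traffic to wedges.** Call a vertex *present* if it lies in a view paired with its own cluster. This view is unique by (b). For a present vertex $u$, an edge *survives* at $u$ if it belongs to that view. Let $g'_u$ be the number of signal edges surviving at $u$, and let $d_u'$ be the number of noise edges from $\pi H$ surviving at $u$. Both ends of a surviving signal edge are present and have the same view.

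A wedge *survives* if it consists of two such edges at its center. The surviving wedges have total weight $Z=\sum_ug_u'd_u'/(g_u+d_u)$. We claim that
$$\min\{g'_u,d'_u\}\le2\lambda\,\frac{g'_ud'_u}{g_u+d_u}+\frac{g_u-g_u'+d_u}{\lambda}.$$
If $g_u'+d_u'\ge(g_u+d_u)/\lambda$, the first term suffices. Otherwise the left side is at most $(g_u+d_u)/(2\lambda)$, while $g_u-g'_u+d_u\ge(g_u+d_u)/2$, so the second term suffices. Summing over $u$ and accounting for the adversary's edges gives
$$\nu(\mathcal A)\le2\lambda Z+(\ell+2m)/\lambda+2z.\tag{13}$$

**The kernel.** If $v$ is present with view $(F',\rho)$ and $y\in V(F')$, let $\kappa(v,y)=\lambda^{-\rho(v,y)}$. In all other cases let $\kappa(v,y)=0$.

To see that $\kappa$ is a kernel, realize the Gaussian kernels of the different views in mutually orthogonal spaces. Let $p_v$ be the vector of $v$ in its own view, or 0 if $v$ is not present. Let $p'_y$ be the sum of the vectors of $y$ over all views containing it. Then $\|p'_y\|\le\log^3n$ by (a). Every surviving wedge $(v,u,y)$ has $\kappa(v,y)\ge\lambda^{-2}$.

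Let $\omega'(v)$ be the sum of $1/g_u$ over the surviving signal edges $uv$. For such an edge, $\kappa(v,y)\le\lambda\kappa(u,y)$ for every $y$. A vertex $y$ lies in at most one view paired with $C$. By (c) and the triangle inequality, at most $\gamma|C|$ vertices of $C$ are within distance 11 of $y$ in that view. Therefore
$$\sum_{v\in C}\omega'(v)\kappa(v,y)\le\lambda\sum_{u\in C}\kappa(u,y)\le\lambda(\gamma+\lambda^{-11})|C|\le2\lambda^{-10}|C|.\tag{14}$$

**Centers in $U^+$.** For a present vertex $v\in C$, the definition of $U^+$ gives
$$\bar d_C\,\omega_{U^+}(v)\le\bar d_C\,\omega'(v)+\lambda^{-4}(g_v-g_v').$$
By (12) and (14), the surviving wedges centered in $U^+$ have weight at most $\lambda^2(4m\lambda^{-10}+\ell\lambda^{-4}+\Delta)$.

**Centers in $U^-$.** Call $v$ *poor* if $\omega'(v)<\lambda^{-6}\omega_V(v)$. For $u\in U^-\cap C$ and a fixed $v\in N_G(u)$, the wedges $(v,u,y)$ have total weight at most $1\le\lambda^4\bar d_C/g_u$. Also, $\sum_{v\in C}\omega_V(v)\le|C|$. So the surviving wedges with $u\in U^-$ and $v$ poor have weight at most
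$$\sum_C\lambda^4\bar d_C\sum_{v\in C\text{ poor}}\omega'(v)\le2m\lambda^{-2}.$$

For the remaining wedges, set $p_v=0$ for every poor $v$ and apply (12) to $U^-$. All other vertices satisfy $\omega_{U^-}(v)\le\lambda^6\omega'(v)$. By (14), these wedges have weight at most $\lambda^2(4m\lambda^{-4}+\Delta)$.

**Conclusion.** Altogether, $Z=O((m+\ell)\lambda^{-2}+\lambda^2\Delta)$. By (13),
$$\nu(\mathcal A)=O\big((m+\ell+\lambda^4\Delta+\lambda z)/\lambda\big).$$
We have $\lambda^4\Delta=O(\sqrt{nm}\log^{52}n)=O(M)$ and $\lambda z\le M$. This proves Theorem 3.3, and with it Theorem 1.3. ∎

## A Proof of Corollary 1.4

Give the tree edge above each node $W$ the cost $\partial W$. Deleting tree edges of total cost $c$ partitions the leaves, and this partition cuts at most $c$ edges of $F$. Deleting the edges above the members of $\mathcal Q$ costs $O(M)$ and refines the planted partition.

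1. Apply [8] to the tree.

2. We use the reduction of [7]. For each negative edge $uv$, attach a new node $v'$ to the leaf $v$ by an edge of cost 1, and create the terminal pair $(u,v')$. The new tree has a multicut of cost $O(M)+k$. Any multicut gives a clustering with at most as many disagreements as its cost. Apply [8].

3. The demands crossing the members of $\mathcal Q$ sum to at least $D$. So some node has sparsity $O(M/D)$. Return the best node.

4. Both problems can be solved exactly on the tree by dynamic programming. For the first, the state at a node is the number of leaves below it that remain connected to it. For the second, the state is the side of the node and the number of leaves below it on the first side. In both cases $\mathcal Q$ gives a feasible solution of cost $O(M)$.

5. Process the nodes from the leaves up. If $W$ contains at least $\partial W/t$ unassigned vertices, make them one part. The root takes whatever is left. The nodes used have total cost at most $tn$, and every edge between different parts leaves one of them.

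   Discard a vertex if it was still unassigned after some $Q\in\mathcal Q$ containing it was processed. This discards at most $\sum_Q\partial Q/t=O(M/t)$ vertices. Two remaining vertices of the part made at $W$ lie in no member of $\mathcal Q$ strictly below $W$. So $\mathcal Q$ does not separate them, and they belong to the same cluster.

   For the last claim, also discard each cluster's intersections with all parts, except for its largest intersection. A discarded intersection $A\subseteq C$ has $|A|\le|C|/2$, so at least $\alpha|A|$ cut edges leave it. At most $2tn/\alpha$ further vertices are discarded. ∎

## B Proof of Theorem 1.5

Constants in this section depend on $q$ and $\beta$. The *label-extended graph* of a game has vertex set $V\times[q]$. It joins $(u,a)$ to $(v,a')$ whenever a constraint on $u,v$ matches $a$ with $a'$. Let $\tilde G$, $\tilde H$ and $F$ be the label-extended graphs of $G$, $H$ and $G\cup\pi H$.

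Let $a^*$ be an assignment satisfying $G$. We use two clusters: the set $\{(u,a^*(u)):u\in V\}$ and its complement. No edge of $\tilde G$ joins them.

**The Structural Property.** Section 5.2 uses randomness only through (12). The argument works for any numbers $\bar d_C$ that do not depend on $\pi$ and satisfy $\sum_C\bar d_C|C|=O(m)$.

To prove (12), fix $U$, a label $a$ and a cluster $C$. Apply Lemma 5.1 to the blocks of variables. Take $B_x=N_{\tilde H}(x,a)$, and take $A_u=N_{\tilde G}(u,a)$ if $(u,a)\in U\cap C$ and $A_u=\varnothing$ otherwise. There are at most $1/\beta$ blocks, and in each of them the average of $|B_x|$ is at most $2m/(\beta n)$. Argue as in Corollary 5.2, and sum over the blocks, the labels and the two clusters. This gives (12) with $\bar d_C=2qm/(\beta^2n)$.

So Theorem 3.2 applies to $F$. With probability $1-o(1)$, the two clusters can be separated in its hierarchy at cost $O(M)$, where $z=0$.

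**Rounding.** Consider the following linear program. Assign nonnegative lengths to the tree edges, and choose $y_{u,a}\ge0$ with $\sum_ay_{u,a}=1$ for each $u$. Require the tree distance from $(u,a)$ to $(u,a')$ to be at least $y_{u,a}$ for all $a'\ne a$. Minimize the sum of cost times length. The assignment $a^*$ and the family $\mathcal Q$ show that the optimum is $O(M)$.

For each $u$, choose a label $a_u$ with $y_{u,a_u}\ge1/q$. The lengths, multiplied by $q$, form a fractional multicut for the pairs $((u,a_u),(u,a'))$ with $a'\neq a_u$. By [8], we find a partition of $V\times[q]$ that separates all these pairs and cuts $O(M)$ edges of $F$.

Discard every constraint that has a cut edge. Each edge of $F$ comes from at most two constraints, so $O(M)$ constraints are discarded.

In each connected component of the remaining game, pick a variable $u$ and propagate the label $a_u$. If some variable received two labels, following a path back to $u$ would connect $(u,a_u)$ to another label of $u$, which is impossible. So the resulting assignment satisfies all remaining constraints. ∎
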